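# Approximating Path-Constrained Markov Decision Processes: a linear threshold for operability constraints when the solver picks the discount factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Path-Constrained MDP asks for a randomized stationary policy that maximizes a discounted reward under undiscounted constraints on path probabilities. The original solution method lets the solver move the discount factor as close to 1 as it wishes. We determine how much this freedom can achieve. Consider $N$-state models with nonnegative rewards, in which each constraint bounds an *until* probability from below and no run returns to the states where a constraint is undecided after leaving them. We prove that approximation within a factor $N/100$ is NP-hard, whichever discount factor the solver picks. We also give a polynomial-time algorithm that picks a discount factor, meets every constraint exactly and achieves the factor $N$. With a single constraint, the factor $N^{1-\epsilon}$ is still NP-hard. With a single upper-bound constraint, every finite factor is NP-hard.

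## 1 INTRODUCTION

Planning and verification measure time differently. A discounted reward depends on when things happen, whereas a reachability requirement depends only on whether they happen. Think of a rover that earns a reward for each day spent at a remote site and must eventually come home with high probability. A controller with memory drives out, stays for a long time and drives back. A stationary controller knows where the rover is, but not which way it is travelling. Wherever the two routes meet, the rover may turn around, and each extra trip adds risk.

Teichteil-Königsbuch [15] introduced Path-Constrained Markov Decision Processes (PC-MDPs) to compute stationary controllers under such requirements. He proposed to reconcile the two notions of time by letting the designer give only a lower bound $\gamma_0$ on the discount factor. The solver may then optimize for any $\gamma\geq\gamma_0$. Since discounted path probabilities converge to the true ones, one may hope that a large $\gamma$ reduces the problem to linear programming. Hardness at a prescribed discount factor would not rule this out.

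We settle the approximability of this problem up to a constant factor, for nonnegative rewards and lower-bound constraints whose undecided states cannot be re-entered. Unless P = NP, the best polynomial-time ratio lies between $N/100$ and $N$, where $N$ is the number of states. Our hard instances have a gap for all $\gamma\geq\gamma_0$ at once.

Section 2 recalls the model and shows that the existing algorithm has no finite ratio. Section 3 defines the approximation problem and discusses earlier work. Section 4 proves the lower bounds, and Section 5 gives the matching algorithm. Section 6 examines the assumptions, and Section 7 lists open questions.

## 2 PATH-CONSTRAINED MDPs AND THE EXISTING APPROACH

### 2.1 The model

An MDP has a state set $S$ of size $N\geq2$, finitely many actions in each state, transition probabilities $T(s,a,s')$, expected rewards $r(s,a)$ and an initial distribution $\alpha$. All data are rational. A *stationary* policy draws its action from a distribution that depends only on the current state. We normalize values:
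$$v^\pi_\gamma=(1-\gamma)\,E^\pi\Big[\sum_{t\geq0}\gamma^t r(s_t,a_t)\Big].$$

Constraint $i$, for $1\leq i\leq n$, is given by sets $F_i,G_i\subseteq S$ and a threshold $p_i$. Let $P_i^\pi$ be the probability that the run reaches $G_i$ and stays in $F_i$ until then. The constraint reads $P_i^\pi\diamond_i p_i$. We call it an *operability* constraint if $\diamond_i\in\{\geq,>\}$, and a *safety* constraint if $\diamond_i\in\{\leq,<\}$. A policy is *feasible* if it meets all constraints.

Constraint $i$ is undecided while the run stays in $U_i=F_i\setminus G_i$. We call an instance **regular** if $r\geq0$ and, for each $i$, no transition leads from $S\setminus U_i$ into $U_i$. In that case
$$P_i^\pi=\alpha(G_i)+E^\pi[\text{number of transitions from }U_i\text{ to }G_i].\tag{1}$$
The proof of Proposition 1 in [15] also uses this absence of re-entry.

We write $\mathrm{OPT}_\gamma$ for the supremum of $v_\gamma^\pi$ over feasible stationary policies, and $\mathrm{OPT}^H_\gamma$ for the supremum over feasible history-dependent policies.

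### 2.2 Iterative linear programming

The algorithm `ILP` of [15] replaces each $P_i^\pi$ by its discounted version and solves the resulting linear program over occupation measures $\mu$. It raises $\gamma$ until the policy obtained is feasible.

This can lose an arbitrary factor with two states. In the initial state $s$, let *stay* earn 1, and let *finish* lead to an absorbing goal. All other rewards are 0. Require the goal with probability at least $p\in(0,1)$. The program imposes
$$(1-\gamma)\mu(s,\textit{stay})+\mu(s,\textit{finish})=1-\gamma,\qquad \mu(s,\textit{finish})\geq(1-\gamma)p.$$
For every $\gamma$, its solution has value $1-p$ and is accepted at once. Yet any positive probability of *finish* reaches the goal almost surely, so $\mathrm{OPT}_\gamma=1$.

The optimality claims in Theorems 2 and 3 of [15] therefore fail as stated. Discounted path probabilities converge for each policy, but not uniformly over policies.

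## 3 APPROXIMATION WITH A FREE DISCOUNT FACTOR

### 3.1 The approximation problem

**Definition.** A *$\lambda$-approximation* receives a feasible PC-MDP and a rational $\gamma_0\in(0,1)$. In polynomial time, it returns a rational $\gamma\in[\gamma_0,1)$ and a feasible stationary policy $\pi$ with $v^\pi_\gamma\geq\mathrm{OPT}_\gamma/\lambda$.

This is a multiplicative form of the $\gamma$-sufficient optimality of [15]. Numbers are written in binary, so $\gamma$ may be exponentially close to 1. The definition in [15] also allows a tolerance on the constraints, which we treat in Section 4.3.

### 3.2 Relations to other results on constrained MDPs

Linear programming solves the problem when the objective and the constraints share one discount factor [1]. It also handles several reachability or mean-payoff requirements when memory is allowed [3, 5, 16]. For PC-MDPs, near-optimal policies can be computed when the thresholds are 0 or 1 [14]. The same holds when a target must be reached with the largest possible probability [13].

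On the negative side, Feinberg [7] proved NP-hardness of exact optimization over stationary policies with several prescribed discount factors. The hardness results of [4, 13] concern deterministic policies. Gan and Mandal [10] obtain a constant additive gap for randomized stationary policies, at a fixed discount factor and with a discounted constraint at every reachable state. None of these results lets the solver choose the discount factor. For the problem above, we know of no earlier inapproximability result and no earlier finite ratio.

We borrow several ideas. The link between a waypoint and two disjoint paths appears in network routing [2]. Lemma 3 is essentially the $2\times2$ case of Fomin's total positivity of hitting probabilities [8]. Our relaxation uses the end-component method for mean-payoff objectives, as in [3]. Lemma 6 adapts the proof of Doob's upcrossing inequality to flows.

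## 4 LOWER BOUNDS

### 4.1 Corridors

A *corridor* consists of disjoint blocks of states $B_1,\dots,B_m$, a work site $w$, an absorbing state *goal*, and absorbing *pits*. Block $B_j$ has two distinct entrances, $b_j$ and $c_j$. Put $b_{m+1}=w$ and $c_0=\textit{goal}$. The run starts in $b_1$.

- Each action in $B_j$ has one intended successor. It is a state of $B_j\setminus\{b_j\}$, or $b_{j+1}$ (a *forward* exit), or $c_{j-1}$ (a *backward* exit).
- Each action at $b_j$ falls into a pit with probability $\eta\in(0,1)$, and otherwise reaches its intended successor. All other actions are deterministic.
- At $w$, the agent can stay and earn 1, or move to $c_m$. All other rewards are 0.

In every constraint, $F_i$ will be the set of non-absorbing states and $G_i$ a set of absorbing states. The instances are thus regular, and $P_i^\pi$ is simply the probability of reaching $G_i$.

Fix a stationary policy $\pi$. Let $q$ be the probability of visiting $w$, and let the *risk* $\rho$ be the probability of never reaching the goal. Then
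$$v_\gamma^\pi\leq q\quad\text{for every }\gamma.\tag{2}$$

Call $B_j$ *open* if it contains two state-disjoint routes, one from $b_j$ to a forward exit and one from $c_j$ to a backward exit.

**Lemma 1.** *Suppose all blocks are open. The stationary policy that follows these routes, and leaves $w$ with probability $\beta>0$, has risk $1-(1-\eta)^m$. As $\beta\to0$, its value tends to a limit of at least $(1-\eta m)\gamma^N$.*

*Proof.* With probability $(1-\eta)^m$, the run reaches $w$ within $N$ steps. It then reaches the goal almost surely, since the return routes avoid every $b_j$. The value from $w$ is $(1-\gamma)(1-\beta)/(1-\gamma+\gamma\beta)$, which tends to 1. □

We now bound $q$ from above. Call $\pi$ *proper* if, from each state of each block, it takes a forward or backward exit of that block with positive probability. Define:

- $\varphi_j$, the probability that a run from $b_j$ leaves $B_j$ forward, given that it avoids the pit at $b_j$;
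- $\psi_j$, the probability that a run from $c_j$ leaves $B_j$ forward;
- $Y_j\leq1/\eta$, the expected number of visits to $b_j$.

The difference $\varphi_j-\psi_j$ measures how well the block preserves the direction of travel.

**Lemma 2.** *If $\pi$ is proper and $q>\rho$, then*
$$(q-\rho)\sum_{j=1}^m\frac{1-\varphi_j+\psi_j}{Y_j}\leq2.$$

*Proof.* Let $h(s)$ be the probability of visiting $w$ from $s$. Fix $j$. Let $\sigma_1<\sigma_2<\cdots$ be the times of the visits to $b_j$, and $\tau_1<\tau_2<\cdots$ the times of arrival at $c_{j-1}$ from $B_j$. These times alternate, starting with $\sigma_1$.

Let $I(t)$ indicate that $w$ is visited at time $t$ or later. Every path from $c_{j-1}$ to $w$ passes through $b_j$. So $I(\tau_i)=I(\sigma_{i+1})$ if $\sigma_{i+1}$ exists, and $I(\tau_i)=0$ otherwise. Hence $\sum_iI(\sigma_i)-\sum_iI(\tau_i)$ is the indicator of ever visiting $w$. The strong Markov property gives
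$$Y_jh(b_j)-Y_j'h(c_{j-1})=q,$$
where $Y'_j$ is the expected number of times $\tau_i$. The two counts differ by at most one, and they agree on runs that reach the goal. Thus $0\leq Y_j-Y'_j\leq\rho$, and
$$Y_j\big(h(b_j)-h(c_{j-1})\big)\geq q-\rho.\tag{3}$$

Put $\Delta_j=h(b_{j+1})-h(c_{j-1})$. Since $h(b_{j+1})\geq h(b_j)$, eq. 3 gives $\Delta_j\geq(q-\rho)/Y_j$. As $\pi$ is proper, conditioning on the exit from $B_j$ yields
$$h(b_j)\leq h(c_{j-1})+\varphi_j\Delta_j,\qquad h(c_j)=h(c_{j-1})+\psi_j\Delta_j.$$
Therefore
$$(1-\varphi_j+\psi_j)\Delta_j\leq\big[h(b_{j+1})-h(b_j)\big]+\big[h(c_j)-h(c_{j-1})\big].$$
Summed over $j$, the right-hand side telescopes to at most 2. □

### 4.2 A linear lower bound

We use blocks of constant size that preserve direction only when their choices are nearly deterministic. The constraints then force a constant fraction of the blocks to randomize.

Håstad [11] proved the following for every $\epsilon>0$. Given $M$ linear equations modulo 2, each in three variables, it is NP-hard to distinguish whether at least $(1-\epsilon)M$ or at most $(\frac12+\epsilon)M$ can be satisfied together.

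As in [6], create a vertex for each of the four satisfying assignments of each equation, and join inconsistent assignments. The graph has $m=4M$ vertices. Its independence number is the largest number of equations that can be satisfied together. Take $\epsilon=0.001$ and $L=0.999M$. It is then NP-hard to distinguish:

- **(yes)** some independent set has size at least $L$;
- **(no)** every independent set has size at most $L-0.1245\,m$.

By repeating equations, we may assume that $m$ is large.

**Theorem 1.** *Unless P = NP, regular PC-MDPs with operability constraints have no $(N/100)$-approximation. This holds with at most two actions per state and rewards in $\{0,1\}$, and with either strict or non-strict constraints.*

*Proof.* Number the vertices $1,\dots,m$. Put $\eta=m^{-3}$ and $\delta=\eta m$.

Block $B_j$ has four states $b_j,c_j,l_j^0,l_j^1$. At $b_j$ and at $c_j$, the agent chooses between $l_j^0$ and $l_j^1$. At $l_j^0$ and at $l_j^1$, it chooses between the forward and backward exits. The action from $b_j$ towards $l_j^k$ has its own pit $z_j^k$. Thus $N=6m+2$. We set $\gamma_0=1-1/(200N)$ and impose the following constraints.

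| | Set to be reached | Lower bound |
|---|---|---|
| (A) | the goal | $1-\delta$ |
| (B), for each $j$ | all absorbing states except $z_j^0,z_j^1$ | $1-(1+\delta)\eta$ |
| (C), for each edge $ij$ | $\{z_i^0,z_j^0\}$ | $(1-\delta)\eta$ |
| (D) | $\{z_1^1,\dots,z_m^1\}$ | $(1-\delta)\eta L$ |

*Yes case.* Let $X$ be an independent set of size at least $L$. Route the outward trip through $l_j^1$ if $j\in X$, and through $l_j^0$ otherwise. Route the return trip through the other state.

The policies of Lemma 1 have $Y_j=(1-\eta)^{j-1}\in(1-\delta,1]$ and are absorbed almost surely. Every edge has an endpoint outside $X$, so all constraints hold strictly. Hence $\mathrm{OPT}_\gamma\geq0.99$ for every $\gamma\geq\gamma_0$.

*No case.* Let $\pi$ be feasible and stationary. It is proper because the blocks are acyclic. Let $\xi_j$ and $\xi'_j$ be its probabilities of choosing $l_j^1$ at $b_j$ and at $c_j$. The pits $z_j^1$ and $z_j^0$ are reached with probabilities $\eta Y_j\xi_j$ and $\eta Y_j(1-\xi_j)$.

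Constraint (A) gives $\rho\leq\delta$, and (B) gives $Y_j\leq1+\delta$. Since $(1-\delta)/(1+\delta)\geq1-2\delta$, constraints (C) and (D) then give
$$\xi_i+\xi_j\leq1+2\delta\ \text{ for each edge }ij,\qquad\sum_j\xi_j\geq(1-2\delta)L.$$
So $X=\{j:\xi_j>\frac12+\delta\}$ is independent. For $j\notin X$ we have $\min(\xi_j,1-\xi_j)\geq\xi_j-2\delta$. Consequently
$$\sum_j\min(\xi_j,1-\xi_j)\geq L-|X|-4\delta m\geq0.1245\,m-4/m.$$

Let $u_k$ be the probability of the forward exit at $l_j^k$. Then
$$\varphi_j-\psi_j=(\xi_j-\xi'_j)(u_1-u_0)\leq\max(\xi_j,1-\xi_j),$$
so $1-\varphi_j+\psi_j\geq\min(\xi_j,1-\xi_j)$. Either $q\leq\rho$ or Lemma 2 applies. In both cases, for large $m$,
$$q\leq\delta+\frac{2(1+\delta)}{0.1245\,m-4/m}\leq\frac{16.1}{m}.$$
By eq. 2, $v^\pi_\gamma\leq16.1/m$ for every $\gamma$.

In the yes case, an $(N/100)$-approximation returns a feasible policy of value at least $99/(6m+2)>16.1/m$. In the no case, no such policy exists. Feasibility and value can be checked in polynomial time, so the approximation would distinguish the two cases. □

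### 4.3 A single constraint

Given a digraph $D$ and distinct vertices $b,b',c,c'$, it is NP-complete to decide whether there are vertex-disjoint paths from $b$ to $b'$ and from $c$ to $c'$ [9]. By deleting useless arcs and vertices, we may assume that no arc enters $b$, that no arc leaves $b'$ or $c'$, and that every vertex can reach $\{b',c'\}$.

The next lemma shows that randomization cannot imitate disjoint paths, even slightly.

**Lemma 3.** *Consider a Markov chain along the arcs of $D$ that reaches $\{b',c'\}$ almost surely from every vertex. Let $u(s)$ be the probability of ending at $b'$ from $s$. If $u(b)>u(c)$, then the two disjoint paths exist.*

*Proof.* Let $X$ be the set of vertices that the chain can reach from $b$ while staying in $\{u\geq u(b)\}$. Since $u(c')=0<u(b)$, we have $c'\notin X$.

Suppose $b'\notin X$, and let $X'$ be the set of maximizers of $u$ on $X$. No successor of a vertex $s\in X'$ has a larger value than $s$, since it would belong to $X$. As $u(s)$ is the average over its successors, they all belong to $X'$. So $X'$ is closed and avoids $b'$ and $c'$, a contradiction.

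Hence a path from $b$ to $b'$ lies in $\{u\geq u(b)\}$. The same argument for $1-u$ gives a path from $c$ to $c'$ in $\{u\leq u(c)\}$. These two sets are disjoint. □

**Theorem 2.** *Fix $\epsilon>0$. Consider regular PC-MDPs with rewards in $\{0,1\}$ whose only constraint is to reach an absorbing goal with probability at least $1-p$, where $p\leq N^{\epsilon-1}$. Given such an instance and $\gamma_0$, it is NP-hard to distinguish:*

*(a) for every $\gamma\in[\gamma_0,1)$, some stationary policy has risk below $p$ and value at least $1-\epsilon$;*

*(b) for every $\gamma\in(0,1)$, every stationary policy has value at most $1+\epsilon$ times its risk.*

*Proof.* We may assume that $1/\epsilon$ is an integer and at least 2. Let $D$ have $k$ vertices, and put
$$m=(6k/\epsilon)^{1/\epsilon},\quad\eta=\frac{2}{\epsilon m^2},\quad p=\eta m,\quad N=km+2,\quad\gamma_0=1-\frac{\epsilon}{2N}.$$
Then $pN^{1-\epsilon}\leq6k/(\epsilon m^\epsilon)=1$ and $p<\epsilon/2$.

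Build a corridor with one pit, whose blocks are $m$ copies of $D$ with the arcs as actions. The copies of $b$ and $c$ are the entrances. The only action at a copy of $b'$ is the forward exit, and the only action at a copy of $c'$ is the backward exit. If the disjoint paths exist, Lemma 1 gives (a).

Suppose they do not exist, and let $\pi$ be stationary. By eq. 2, it suffices to prove $q\leq(1+\epsilon)\rho$.

We first reduce to proper policies. Let $Z$ be the set of states from which $\pi$ cannot reach their block's copy of $b'$ or $c'$. Replace $\pi$ on $Z$ by the uniform policy. The result is proper: from $Z$, a path of $D$ leads out of $Z$, and from there $\pi$ has a path to an exit that avoids $Z$. Under the old policy, a run entering $Z$ never visited $w$ or the goal afterwards. So the change does not decrease $q$ or increase $\rho$.

Now let $\pi$ be proper with $q>\rho$. Lemma 3 gives $\varphi_j\leq\psi_j$ for all $j$. The pit is reached with probability $\eta\sum_jY_j\leq\rho$, so Cauchy–Schwarz gives $\sum_j1/Y_j\geq\eta m^2/\rho$. Lemma 2 then yields $q-\rho\leq2\rho/(\eta m^2)=\epsilon\rho$. □

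Any policy whose value exceeds $1+\epsilon$ times its risk excludes case (b). Since $\epsilon$ is arbitrary, the following guarantees are impossible in polynomial time unless P = NP, even with one constraint and a free discount factor:

- value at least $\mathrm{OPT}_\gamma/\lambda$ and risk at most $\lambda'p$, where $\lambda\lambda'\leq N^{1-\epsilon'}$ for a fixed $\epsilon'>0$;
- value at least $\mathrm{OPT}_\gamma-\tau$ and risk at most $p+\tau'$, for nonnegative constants with $\tau+\tau'<1$.

## 5 A MATCHING ALGORITHM

Throughout this section, the instance is regular and has only operability constraints.

### 5.1 A relaxation over undiscounted flows

An *end component* is a set of states, each with a nonempty set of actions, that is closed and strongly connected under those actions. The maximal end components (MECs) are disjoint and computable in polynomial time; see [3].

Partition $S$ into *classes*: the MECs, and singletons for the remaining states. A state-action pair is *internal* if it belongs to a MEC, and is an *exit pair* otherwise. A class without exit pairs is *bottom*.

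For a vector $x\geq0$ indexed by exit pairs, let $\mathrm{out}_x(C)$ be its total on the exit pairs of $C$, and let $\mathrm{in}_x(C)=\sum_ex(e)T(e,C)$. Call $x$ a *flow* if
$$\mathrm{out}_x(C)=\alpha(C)+\mathrm{in}_x(C)\quad\text{for every non-bottom class }C.$$

Every $x\geq0$ defines a Markov chain $Q_x$ on classes. Bottom classes are absorbing. Any other class $C$ selects its exit pair $e$ with probability $x(e)/\mathrm{out}_x(C)$, or uniformly if $\mathrm{out}_x(C)=0$, and moves according to $T(e,\cdot)$.

We also consider pairs $y,d\geq0$ with
$$\mathrm{out}_y(C)+d(C)=\alpha(C)+\mathrm{in}_y(C)\quad\text{for every class }C.\tag{4}$$
Here $y$ represents the traffic before some moment, and $d$ the position at that moment. Summing eq. 4 shows that $d$ is a probability distribution.

**Lemma 4.** *Every chain $Q_x$ reaches a bottom class almost surely. The set of flows is bounded. If $(y,d)$ satisfies eq. 4, then $y\leq x$ for some flow $x$.*

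*Proof.* A recurrent set of non-bottom classes, with its internal pairs and selected exit pairs, would be an end component containing an exit pair. This is impossible.

If the flows were unbounded, some nonzero $x\geq0$ would satisfy $\mathrm{out}_x=\mathrm{in}_x$ on the non-bottom classes. This would be a nonzero invariant measure on the transient states of $Q_x$.

Finally, run any of these chains from $d$, and add to $y$ the expected number of selections of each exit pair. The sum is a flow. □

Let $B$ be the largest total mass of a flow, and put
$$\ell_i(x)=\alpha(G_i)+\sum_{\text{exit pairs }e=(s,a),\ s\in U_i}x(e)T(e,G_i).$$
By regularity, each MEC lies inside $U_i$ or outside it. So no internal pair leads from $U_i$ to $G_i$. By eq. 1, $P_i^\pi$ equals $\ell_i$ applied to the expected numbers of uses of the exit pairs.

Our relaxation is the set
$$\mathcal R=\{(x,y,d):\ x\text{ is a flow},\ \ 0\leq y\leq x,\ \ d\geq0,\ \ \text{eq. 4 holds},\ \ \ell_i(x)\diamond_ip_i\text{ for all }i\}.$$

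A distribution $\theta$ on the internal pairs of a MEC $C$ is *balanced* if $\sum_a\theta(s,a)=\sum_{s',a}\theta(s',a)T(s',a,s)$ for all $s\in C$. The *gain* $\kappa(C)$ is the maximum of $\sum\theta(s,a)r(s,a)$ over balanced $\theta$. The uniform policy on internal pairs provides a balanced distribution of full support. By linear programming duality, we can compute $\chi:C\to\mathbb Q$ such that
$$r(s,a)\leq\kappa(C)+\chi(s)-\sum_{s'}T(s,a,s')\chi(s')\tag{5}$$
for all internal pairs. Outside the MECs, set $\kappa=\chi=0$. When $\mathcal R\neq\emptyset$, define
$$\Lambda=\sup_{\mathcal R}\sum_Cd(C)\kappa(C),\qquad\Lambda'=\sup_{\mathcal R}\sum_ex(e)r(e),$$
$$\mathrm{UB}(\gamma)=\begin{cases}\Lambda+(1-\gamma)\big[2\|\chi\|_\infty+B(\|r\|_\infty+2\|\chi\|_\infty)\big]&\text{if }\Lambda>0,\\(1-\gamma)\Lambda'&\text{if }\Lambda=0.\end{cases}$$

**Lemma 5.** *If some history-dependent policy is feasible, then $\mathcal R\neq\emptyset$ and $\mathrm{OPT}^H_\gamma\leq\mathrm{UB}(\gamma)$ for all $\gamma$.*

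*Proof.* Fix a feasible policy. Let $y_t(e)$ be the expected number of uses of $e$ before time $t$, and let $d_t(C)=\Pr(s_t\in C)$. These satisfy eq. 4, so $y_t$ has mass at most $B$ by Lemma 4. Thus $y_t$ increases to a limit $y_\infty$, and $d_t$ converges as well. Lemma 4 gives a flow $x\geq y_\infty$. Since the constraints are lower bounds and $\ell_i(x)\geq\ell_i(y_\infty)$, we have $(x,y_t,d_t)\in\mathcal R$ for all $t$.

Hence the expected gain of the class of $s_t$ is at most $\Lambda$. Eq. 5 also holds for exit pairs if we add $\|r\|_\infty+2\|\chi\|_\infty$ to its right-hand side. Multiply by $\gamma^t$, take expectations and sum over $t$. The terms $\gamma^t(\chi(s_t)-\chi(s_{t+1}))$ sum to at most $2\|\chi\|_\infty$, which gives the first bound.

If $\Lambda=0$, the policy never visits a class of positive gain. In a MEC of gain 0, all internal rewards vanish, because $r\geq0$ and some balanced distribution has full support. The total expected reward is thus at most $\sum_ex(e)r(e)\leq\Lambda'$. □

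### 5.2 The cost of forgetting

A stationary policy cannot tell $y$ apart from the rest of $x$. It can, however, imitate $Q_x$ and choose the classes in which it waits.

Let $J$ be the least function on classes with $J\geq\kappa$ and $J\geq Q_xJ$. It is the optimal stopping value of $\kappa$ under $Q_x$, and a linear program computes it. Put $W=\{C:J(C)=\kappa(C)\}$. By minimality, $W$ contains the bottom classes and $J=Q_xJ$ outside $W$. Hence $J(\alpha)=\sum_C\alpha(C)J(C)$ is the expected gain of the first class of $W$ visited by $Q_x$.

**Lemma 6.** *For $(x,y,d)\in\mathcal R$, we have $\sum_Cd(C)\kappa(C)\leq(N-1)J(\alpha)$.*

*Proof.* Let $0\leq J_0<\dots<J_k$ be the distinct values of $J$, so $k\leq N-1$. Fix $1\leq j\leq k$, and put
$$D_j=\{J\geq J_j\},\qquad\delta_j=J_j-J_{j-1},\qquad f=\min(J,J_{j-1})-J_0\geq0.$$
Then $J-J_0\geq f+\delta_j\mathbf 1_{D_j}$, with equality outside $D_j$. Since $J\geq Q_xJ$,
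$$f(C)-Q_xf(C)\geq\delta_jQ_x(C,D_j)\quad\text{for }C\notin D_j.$$
For $C\in D_j$, the left-hand side is nonnegative, because $f$ is maximal there. Multiply by $\mathrm{out}_x(C)$ and sum over all classes. With $\Phi_j=\sum_{C\notin D_j}\mathrm{out}_x(C)Q_x(C,D_j)$, we obtain
$$\delta_j\Phi_j\leq\sum_C\big(\mathrm{out}_x(C)-\mathrm{in}_x(C)\big)f(C)\leq f(\alpha).$$

Summing eq. 4 over $D_j$ and using $y\leq x$ gives $d(D_j)\leq\alpha(D_j)+\Phi_j$. Therefore
$$\delta_jd(D_j)\leq\delta_j\alpha(D_j)+f(\alpha)\leq J(\alpha)-J_0.$$
Finally,
$$\sum_Cd(C)\kappa(C)\leq\sum_Cd(C)J(C)=J_0+\sum_{j=1}^k\delta_jd(D_j)\leq J_0+(N-1)\big(J(\alpha)-J_0\big),$$
and this is at most $(N-1)J(\alpha)$. □

### 5.3 From flows to stationary policies

Fix a flow $x$ and $\epsilon\in(0,1)$. In each MEC $C$, choose a balanced $\theta$ of full support with mean reward at least $(1-\epsilon)\kappa(C)$. A mixture of an optimal distribution and one of full support will do. Put $\theta(s)=\sum_a\theta(s,a)$. The *internal policy* $\theta(s,a)/\theta(s)$ has an irreducible transition matrix $T_C$, with stationary distribution $\theta$.

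Write $x(s)$ for the total of $x$ on the exit pairs at $s$. If $C$ is a MEC with $\mathrm{out}_x(C)>0$, choose a row vector $\nu>0$ on $C$ such that
$$\big(\nu(I-T_C)\big)(s)=\alpha(s)+\sum_ex(e)T(e,s)-x(s).\tag{6}$$
A solution exists because the right-hand side sums to zero over $C$ and $T_C$ is irreducible. Adding a multiple of $\theta$ makes it positive.

Given *delays* $K_C\geq0$, define a stationary policy $\pi$ as follows.

- In a MEC with positive outflow, take the exit pair $e$ at $s$ with probability $x(e)/(\nu(s)+K_C\theta(s)+x(s))$. Otherwise follow the internal policy.
- In any other class $\{s\}$ with positive outflow, take $e$ with probability $x(e)/x(s)$.
- In a non-bottom class with zero outflow, choose uniformly among all actions.
- In a bottom class, follow the internal policy.

**Lemma 7.** *For all delays, $\pi$ uses each exit pair $e$ exactly $x(e)$ times in expectation. In particular, $P_i^\pi=\ell_i(x)$.*

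*Proof.* A recurrent class of $\pi$ is an end component, so it lies in a MEC and uses only internal pairs. All internal pairs have positive probability, so it is the whole MEC. As $\pi$ uses an exit pair in every non-bottom class, that MEC is bottom.

The states of non-bottom classes are therefore transient. Their expected numbers of visits are the unique solution $\omega$ of $\omega=\alpha+\omega T^\pi$, restricted to these states. Set $\omega(s)=\nu(s)+K_C\theta(s)+x(s)$ in MECs with positive outflow, and $\omega(s)=x(s)$ in the other non-bottom classes. This solves the system, by eq. 6, the identity $\theta T_C=\theta$ and the flow equations. Multiplying by the action probabilities gives $x(e)$. □

The delays thus change the timing without changing any constraint. We use them to create three time scales: mixing inside a class, the discount horizon, and waiting in $W$.

**Lemma 8.** *Let $\pi_\zeta$ have delays $\zeta^{-3}$ in $W$ and $\zeta^{-1}$ elsewhere. Then*
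$$\liminf_{\zeta\to0}v^{\pi_\zeta}_{1-\zeta^2}\geq(1-\epsilon)J(\alpha).$$

*Proof.* Cut the run into *sojourns*, each of which ends when an exit pair is used. Consider a sojourn in a MEC $C$ with positive outflow and delay $K$, from any entry state.

Let $\omega_K(s)$ be the expected number of internal steps taken from $s$ during the sojourn. The vector $\omega_K(I-T_C)$ is the difference between the distributions of the first and last states of the sojourn, so it is bounded. The left kernel of $I-T_C$ is spanned by $\theta$. Hence $\omega_K=\lambda_K\theta+O(1)$ for a scalar $\lambda_K$, as $K\to\infty$. The sojourn ends with $e=(s,a)$ with probability
$$\frac{\omega_K(s)\,x(e)}{\nu(s)+K\theta(s)}=x(e)\Big[\frac{\lambda_K}{K}\big(1+O(1/K)\big)+O(1/K)\Big].$$
These probabilities sum to 1, so $\lambda_K/K\to1/\mathrm{out}_x(C)$. The exit distribution therefore tends to that of $Q_x$, and the expected length of the sojourn is $O(K)$.

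Now fix a path $C_0,\dots,C_l$ of $Q_x$ that has positive probability from $\alpha$ and first meets $W$ at $C_l$. By the flow equations, its non-bottom classes have positive outflow. So the probability that the sojourns of $\pi_\zeta$ follow this path tends to its probability under $Q_x$. On this event, the first $l$ sojourns have expected total length $O(\zeta^{-1})$. Discounting them at $\gamma=1-\zeta^2$ costs $O(\zeta)$.

If $C_l$ is a MEC, then $\pi_\zeta$ departs from the internal policy there with probability $O(\zeta^3)$ per step. Its value from any state of $C_l$ is thus within $O(\zeta^3/\zeta^2)$ of the value of the internal policy. That value tends to the mean reward under $\theta$, which is at least $(1-\epsilon)\kappa(C_l)$. If $C_l$ is not a MEC, then $\kappa(C_l)=0$.

Different paths are disjoint events, and rewards are nonnegative. Summing over any finite set of paths and taking the supremum proves the lemma. □

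### 5.4 The algorithm

> **Algorithm 1: Flow rounding with delays** (with $\epsilon=1/(3N)$)
>
> 1. Compute the classes and gains. If $\mathcal R=\emptyset$, report infeasibility.
> 2. If $\Lambda>0$, find $(x,y,d)\in\mathcal R$ with $\sum_Cd(C)\kappa(C)\geq(1-\epsilon)\Lambda$. Compute $W$, and define $\pi_\zeta$ as in Lemma 8.
> 3. If $\Lambda=0$, find $(x,y,d)\in\mathcal R$ with $\sum_ex(e)r(e)\geq(1-\epsilon)\Lambda'$. For every $\zeta$, let $\pi_\zeta$ be the policy with zero delays.
> 4. For $\zeta=\frac12,\frac14,\dots$, set $\gamma=1-\zeta^2$. Return $(\gamma,\pi_\zeta)$ as soon as $\gamma\geq\gamma_0$ and $Nv_\gamma^{\pi_\zeta}\geq\mathrm{UB}(\gamma)$.

**Theorem 3.** *On regular PC-MDPs with operability constraints, Algorithm 1 runs in polynomial time and decides feasibility. On a feasible instance, it returns $\gamma\in[\gamma_0,1)$ and a feasible stationary policy of value at least $\mathrm{OPT}^H_\gamma/N$. In particular, it is an $N$-approximation. Moreover, $\mathrm{OPT}_\gamma\geq\mathrm{OPT}^H_\gamma/N$ for all $\gamma$ close enough to 1.*

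*Proof.* By Lemmas 5 and 7, the instance is feasible exactly when $\mathcal R\neq\emptyset$, and every $\pi_\zeta$ is then feasible.

Steps 1–3 involve linear programs of polynomial size. Strict inequalities are tested by maximizing a common slack. The required point is obtained by mixing an optimum over the closure of $\mathcal R$ with weight $\epsilon$ of any point of $\mathcal R$.

If $\Lambda>0$, Lemmas 6 and 8 give
$$\liminf_{\zeta\to0}\frac{v^{\pi_\zeta}_{1-\zeta^2}}{\mathrm{UB}(1-\zeta^2)}\geq\frac{(1-\epsilon)^2}{N-1}>\frac1N.$$
If $\Lambda=0<\Lambda'$, Lemma 7 and monotone convergence show that this lower limit is at least $1-\epsilon>1/N$. If $\Lambda=\Lambda'=0$, then $\mathrm{UB}=0$. In all cases,
$$Nv^{\pi_\zeta}_{1-\zeta^2}-\mathrm{UB}(1-\zeta^2)\geq0\tag{7}$$
for every sufficiently small real $\zeta>0$. With Lemma 5, this proves both guarantees.

It remains to bound the length of step 4. By Cramer's rule, the left-hand side of eq. 7 is a quotient of integer polynomials in $\zeta$, whose degrees and coefficient lengths are polynomial in the input size. A nonzero integer polynomial with coefficients bounded by $2^k$ in absolute value has no root in $(0,2^{-k-1})$. The quotient therefore has constant sign on such an interval, with $k$ polynomial, and eq. 7 holds throughout it. The condition $\gamma\geq\gamma_0$ also needs only polynomially many halvings. □

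## 6 EXAMPLES AND BOUNDARY CASES

We first show that the comparison with history-dependent policies in Theorem 3 is sharp up to an additive 2.

**Proposition 1.** *For $N\geq4$ and $\lambda<N-2$, some regular $N$-state instance with one operability constraint has $\mathrm{OPT}^H_\gamma>\lambda\,\mathrm{OPT}_\gamma$ for all $\gamma$ close enough to 1.*

*Proof.* Put $m=N-2$. The states are $1,\dots,m$, an absorbing goal $0$, and a pit. The run starts in 1. From $j\geq1$, the agent can step down to $j-1$. From $1\leq j<m$, it can step up to $j+1$, falling into the pit with probability $\eta$. At $m$, it can stay and earn 1. The risk must be at most $\eta(m-1)$.

Going up, waiting and coming down shows that $\mathrm{OPT}^H_\gamma\geq((1-\eta)\gamma)^{m-1}$.

For a feasible stationary policy, let $h(j)$ be the probability of visiting $m$ from $j$, and let $q=h(1)$. Put $Y_1=1$, and for $j>1$ let $Y_j$ be the expected number of arrivals at $j$ from below. Then $\sum_jY_j\leq1+\rho/\eta\leq m$. The proof of eq. 3, applied to the crossings between $j-1$ and $j$, gives $Y_j(h(j)-h(j-1))\geq q-\rho$. If $q>\rho$, it follows that
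$$1\geq(q-\rho)\sum_j1/Y_j\geq(q-\rho)m.$$
Thus $\mathrm{OPT}_\gamma\leq1/m+\eta m$, and it suffices to take $\eta$ small. □

Nonnegative rewards are needed for any multiplicative guarantee. Subtracting $\frac12$ from all rewards in Theorem 2 makes the sign of $\mathrm{OPT}_\gamma$ NP-hard to determine. The restriction to operability constraints is needed too, as an elementary reduction shows.

**Proposition 2.** *Unless P = NP, regular PC-MDPs with one safety constraint have no $\lambda$-approximation, for any finite-valued function $\lambda$ of the instance.*

*Proof.* Take a 3-CNF formula with $k$ variables. Create states $u_1,\dots,u_{k+1}$, a state for each literal and each clause, a hub, and an absorbing pit. The run starts in $u_1$.

At $u_i$, for $i\leq k$, the agent chooses a literal of variable $i$. At that literal, it chooses between $u_{i+1}$ and the hub. The hub leads to a uniformly random clause, where the agent chooses one of the clause's literals. The only action at $u_{k+1}$ earns 1 and leads to the pit with probability $\frac14$, and otherwise to the hub. All other rewards are 0.

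The pit must be reached with probability at most $\frac12$. Sending every literal to the hub is feasible.

Given a satisfying assignment, choose the false literal at each $u_i$, and send false literals onward. Choose a true literal at each clause, and send true literals to the hub. This policy visits $u_{k+1}$ exactly once, so it is feasible and has positive value for every $\gamma$.

Conversely, take a feasible stationary policy of positive value. Every run that avoids the pit visits the hub infinitely often. So $u_{k+1}$ is unreachable from the hub, since otherwise the pit would be reached almost surely. A path of positive probability from $u_1$ to $u_{k+1}$ therefore avoids the hub and contains one literal of each variable. None of these literals is reachable from the hub, so no clause chooses one of them. Making them all false satisfies the formula.

An approximation thus returns a positive value exactly when the formula is satisfiable. □

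Finally, the idea of raising $\gamma$ does work when the agent cannot wait while a constraint is undecided. This follows from the usual linear program for transient MDPs [1, 12].

**Proposition 3.** *Consider regular PC-MDPs, with constraints of either kind, in which no end component meets $U=\bigcup_iU_i$. They admit a $(1+\epsilon)$-approximation for every $\epsilon>0$.*

*Proof.* The set $S\setminus U$ is closed. The expected time spent in $U$, from any state and under any policy, has a finite bound $B_U$ computable by linear programming. The undiscounted occupation measures $x$ on $U$ form a polytope. Each is realized by a stationary policy, and the constraints are linear in $x$ by eq. 1.

Let $V^*$ be the optimal unnormalized $\gamma$-discounted value on $S\setminus U$, and put $\hat r(s,a)=r(s,a)+\gamma\sum_{s'\notin U}T(s,a,s')V^*(s')$. A policy with occupation measure $x$ has unnormalized value at most
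$$\sum_{s\notin U}\alpha(s)V^*(s)+\sum_{s\in U,\,a}x(s,a)\hat r(s,a).$$
Maximize this expression within a factor $1-\epsilon'$ over feasible $x$. Let $\pi$ realize $x$ on $U$ and act optimally elsewhere. Its value is the same expression with $x$ replaced by its discounted version $x_\gamma$.

Let $\Gamma(s',s)$ be the expected number of visits to $s$ from $s'$ under $\pi$, and let $x(s)=\sum_ax(s,a)$. For $s,s'\in U$,
$$x(s')\Gamma(s',s)=\Pr(\text{visit }s')\,\Gamma(s',s')\,\Gamma(s',s)\leq B_U\,x(s).$$
Hence
$$x(s)-x_\gamma(s)\leq(1-\gamma)\sum_tt\Pr(s_t=s)\leq(1-\gamma)\sum_{s'\in U}x(s')\Gamma(s',s)\leq(1-\gamma)NB_U\,x(s).$$
Choose $\gamma\geq\gamma_0$ at the outset with $(1-\gamma)NB_U\leq\epsilon'$. The value of $\pi$ is then at least $(1-\epsilon')^2\,\mathrm{OPT}^H_\gamma$, which suffices for small $\epsilon'$. □

In the instances of Theorem 1, the only end component that meets $U$ is the loop at $w$. A single self-loop thus moves the best ratio from $1+\epsilon$ to $\Theta(N)$.

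## 7 CONCLUSION AND PERSPECTIVES

For regular PC-MDPs with operability constraints, a solver that chooses the discount factor can guarantee the ratio $N$ in polynomial time. Unless P = NP, it cannot guarantee $N/100$. A policy that can wait is able to postpone a constraint beyond any discount horizon, so raising $\gamma$ does not remove the difference between discounted and true path probabilities.

Three questions remain open. The best constant in front of $N$ lies between $1/100$ and 1. With one constraint, our lower bound is $N^{1-\epsilon}$, and a ratio $o(N)$ may be possible. Finally, our algorithm does not cover undecided sets that can be re-entered, although the lower bounds apply to that larger class.
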